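# Weights regularity for residual neural networks over polynomially long training

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 ResNet model · 3 Weights regularity · 4 Lower bounds · A Near-critical values · Bibliography

# Chapter 1. Introduction

Skip connections made it possible to train networks with hundreds of layers [10]. They also suggested reading a deep network as the Euler scheme of a differential equation controlled by its weights [8]. This reading requires the weights to vary regularly from one layer to the next. Regularity can be imposed at initialization, and the question is how long gradient descent preserves it.

We consider the forward pass

$$h_{k+1}=h_k+L^{-\alpha}\sigma(W_kh_k),\qquad k=0,\dots,L-1,\tag{1.1}$$

with initial weights of order $L^{-\beta}$ and $\alpha+\beta=1$, the scaling observed in [3]. After $T$ steps with learning rates $\eta(t)$, the *effective training time* is

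$$\tau=L^{\beta-\alpha}\sum_{t<T}\eta(t).$$

The rescaled weights $L^\beta W_k$ need an effective time of order one to move appreciably.

Susanna [18, Theorem 3.3.3] proved that the rescaled weights stay bounded and Lipschitz in depth, for arbitrary normalized data, when $\alpha>\beta$, $\eta\le1$ and $T=O(\log L)$. In that regime $\tau\to0$, and [18] points out that polynomially many steps may be needed for training. Cont, Rossier and Xu [4] reach $\tau=O(\log L)$ at $\alpha=\beta=1/2$, for nearly orthogonal inputs and a small initial loss.

For the scaling $1/L$, Sander, Ablin and Peyré [17] obtain bounds for all times, for linear networks with a small initial loss. Marion, Wu, Sander and Biau [15] treat general residual blocks. On arbitrary data they use a clipped gradient flow, and their Lipschitz bound grows at least exponentially in $\tau$, although their experiments show much slower growth. Their bound for all times requires a Polyak–Łojasiewicz condition and a small loss. The depth limit of [2] concerns a fixed training time, and the convergence theorem for linear ResNets in [21] assumes that the residual weights stay bounded.

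We prove that, for every $\beta>0$, the growth is only *polylogarithmic* in $\tau$, up to a horizon that is *polynomial* in $L$. No separation of the data, small loss, large width or clipping is needed.

1. For $\tau\le L^c$, the optimization path has length $O(\log\tau)$. From a Lipschitz initialization, the rescaled weights have 1-variation $O(\log^2\tau)$ and Lipschitz constant $O(\log^3\tau)$ (Theorem 3.3.3). The losses covered include the square loss, the $p$-losses and cross entropy.
2. For the square loss with inputs spanning $\mathbb R^d$, the same bounds hold up to $\tau=L^\beta/(\log L)^C$ (Theorem 3.3.4). With the learning rates of [18], the number of steps rises from $O(\log L)$ to $L^\alpha/(\log L)^C$.
3. This last horizon is optimal up to logarithms, and logarithmic growth of the weights and of their 1-variation cannot be avoided (chapter 4).

The case $\beta=0$ with a nonlinear activation is not covered, and we make no claim about convergence of the loss to a minimum.

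The proof compares (1.1) with a linear network, which is its depth limit by [3]. For the linear network we use the relation between neighbouring gradients, as in [17], and the balancedness law of [1, 7], whose infinite-depth form appears in [14]. The main new ingredient is a quantitative Sard theorem on the non-compact group $GL_d$ (Proposition 3.3.5). It builds on the method of bounding gradient trajectories by a curve of minimal gradient [12, 5], and on the study of near-critical and asymptotic critical values [20, 13]. Related length estimates are in [11] for gradient descent in fixed dimension, and in [9] for gradient flows on control space.

# Chapter 2. ResNet model

Let $(x_i,y_i)_{i=1}^N$ be a dataset with $x_i\in\mathbb R^d$, and let $L\ge2$. We write $\ell_i=\ell(y_i,\cdot)$ for the loss on the $i$-th sample. The hidden states $h^i_k$ follow (1.1) from $h_0^i=x_i$, with $\sigma$ applied componentwise. The objective is

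$$J=\frac1N\sum_{i=1}^N\ell_i(h_L^i).$$

**Notation 2.0.1.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a sequence $X=(X_k)_{k=0}^{L-1}$, set $X_{k,k+1}=X_{k+1}-X_k$ and

$$\|X\|_2^2=\frac1L\sum_k\|X_k\|^2,\qquad \|X\|_\infty=\max_k\|X_k\|,\qquad \operatorname{Var}X=\sum_{k=0}^{L-2}\|X_{k,k+1}\|.$$

Thus $\operatorname{Var}X$ is the 1-variation of the piecewise constant or piecewise linear interpolation of $X$.

## 2.1 Gradient descent

The weights evolve by $W(t+1)=W(t)-\eta(t)\nabla_WJ(W(t))$ for $0\le t<T$, with $\eta(t)>0$. We introduce

$$\varepsilon=L^{-\beta},\qquad A_k=L^\beta W_k,\qquad \theta_t=L^{\beta-\alpha}\eta(t),\qquad \tau=\sum_{t<T}\theta_t,\qquad\Lambda=\log(e+\tau).$$

Let $\sigma_\varepsilon(z)=\sigma(\varepsilon z)/\varepsilon$ and $D_k=\operatorname{diag}\sigma'(\varepsilon A_kh_k)$. Omitting the sample index, the forward and backward passes are

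$$h_{k+1}=h_k+\tfrac1L\sigma_\varepsilon(A_kh_k),\qquad p_k=\left(I+\tfrac1LD_kA_k\right)^\top p_{k+1},\qquad p_L=\nabla\ell(h_L).\tag{2.1}$$

By the chain rule, gradient descent reads

$$A(t+1)=A(t)-\theta_tG(t),\qquad G_k=\frac1N\sum_{i=1}^N D_k^ip_{k+1}^i(h_k^i)^\top.\tag{2.2}$$

Moreover, $\eta(t)\|\nabla_WJ(W(t))\|^2=\theta_t\|G(t)\|_2^2$.

## 2.2 Gradient for the linear model

To a sequence $A$ we associate

$$U_k=I+\frac{A_k}L,\qquad\Phi_{j\to k}=U_{k-1}\cdots U_j,\qquad\Phi=\Phi_{0\to L},\qquad\Pi(A)=\max_{0\le j\le k\le L}\|\Phi_{j\to k}\|_{\rm op},$$

with empty products equal to $I$. If $\sigma$ is replaced by the identity, then $J$ and $G$ become

$$E(\Phi)=\frac1N\sum_{i=1}^N\ell_i(\Phi x_i),\qquad\Gamma_k=\Phi_{k+1\to L}^\top\nabla E(\Phi)\,\Phi_{0\to k}^\top.$$

For $0\le k\le L$, put $Z_k=\Phi_{k\to L}^\top\nabla E(\Phi)\Phi_{0\to k}^\top$. Then

$$Z_k=U_k^\top\Gamma_k,\qquad Z_{k+1}=\Gamma_kU_k^\top\qquad(0\le k<L).\tag{2.3}$$

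In particular $U_{k+1}^\top\Gamma_{k+1}=\Gamma_kU_k^\top$, that is,

$$\Gamma_{k,k+1}=\tfrac1L\left(\Gamma_kA_k^\top-A_{k+1}^\top\Gamma_{k+1}\right).\tag{2.4}$$

For matrices $\Phi$ and $H$, let $\rho(\Phi,H)$ be the spectral radius of $H\Phi^\top$, and let

$$m(\Phi,H)=\|H\Phi^\top\|+\|\Phi^\top H\|.$$

We omit $H$ when $H=\nabla E(\Phi)$. Thus $\rho(\Phi)$ is the spectral radius of $Z_L$, and $m(\Phi)=\|Z_L\|+\|Z_0\|$.

# Chapter 3. Weights regularity

We first establish estimates for a fixed sequence of weights and for a single step. We then bound the length of the whole optimization path, and deduce regularity in depth from (2.4).

## 3.1 Assumptions

The following assumption is in force throughout the chapter.

**Assumption 3.1.1.** There is $M\ge1$ such that:

(i) $\|x_i\|\le1$ for all $i$;

(ii) $\sigma\in C^1(\mathbb R)$, $\sigma(0)=0$, $\sigma'(0)=1$, and $\sigma'$ is $M$-Lipschitz;

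(iii) $\alpha+\beta=1$, $0<\beta\le1$, and $\|W_k(0)\|\le ML^{-\beta}$ for all $k$;

(iv) each $\ell_i$ is nonnegative and $C^1$, with $\ell_i(0)+\|\nabla\ell_i(0)\|\le M$ and
$$\|\nabla\ell_i(u)-\nabla\ell_i(v)\|\le M(1+\|u\|+\|v\|)^M\|u-v\|.$$

*Remark 3.1.2.* Any value $a=\sigma'(0)\ne0$ reduces to (ii): replace $\sigma,W,\eta$ by $\sigma(\cdot/a),aW,a^2\eta$. No regularity in depth is assumed in (iii).

## 3.2 Inference and gradient bounds

In the next two proofs, $O^*(r)$ denotes a quantity of norm at most $P^Cr$, where $C$ depends only on $d$ and $M$. Since $P\ge2$, this notation absorbs multiplicative constants.

**Lemma 3.2.1** (Comparison with the linear model)**.** *There is $C_1=C_1(d,M)\ge1$ with the following property. If $P\ge2$, $\Pi(A)\le P$, $\|A\|_\infty\le P$ and $\delta:=\varepsilon P^{C_1}\le1$, then*

$$|J-E(\Phi)|\le\delta,\qquad\|G-\Gamma\|_\infty\le\delta,\qquad\|(G-\Gamma)_{k,k+1}\|\le\delta\left(\|A_{k,k+1}\|+\tfrac1L\right).$$

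*Proof.* Fix a sample, and let $\bar h,\bar p$ be its passes through the linear network. Then $\|\bar h_k\|\le P$ and $\bar p_k=O^*(1)$. With $\xi_k=\sigma_\varepsilon(A_kh_k)-A_kh_k$, we have

$$\|\xi_k\|\le\tfrac12M\varepsilon\|A_kh_k\|^2,\qquad h_k-\bar h_k=\frac1L\sum_{j<k}\Phi_{j+1\to k}\xi_j.$$

If $\|h_j\|\le2P$ for $j<k$, then $\|h_k-\bar h_k\|\le2M\varepsilon P^5$, which is at most $1$ when $C_1$ is large. By induction, $\|h_k\|\le2P$ for every $k$. Hence $h_k-\bar h_k$, $\xi_k$, $D_k-I$, $p_L-\bar p_L$ and $J-E(\Phi)$ are all $O^*(\varepsilon)$.

The backward pass satisfies

$$p_k-\bar p_k=\Phi_{k\to L}^\top(p_L-\bar p_L)+\frac1L\sum_{j\ge k}\Phi_{k\to j}^\top A_j^\top(D_j-I)p_{j+1}.$$

Therefore $\max_k\|p_k-\bar p_k\|\le\varepsilon P^C(1+\max_k\|p_k-\bar p_k\|)$. For large $C_1$ we have $\varepsilon P^C\le1/2$, so $p_k-\bar p_k=O^*(\varepsilon)$.

By (2.1), the increments of $h,p,\bar h,\bar p$ are $O^*(1/L)$. We also have

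$$\begin{aligned}
L(h-\bar h)_{k,k+1}&=A_k(h_k-\bar h_k)+\xi_k=O^*(\varepsilon),\\
L(p-\bar p)_{k,k+1}&=-A_k^\top(p_{k+1}-\bar p_{k+1})-A_k^\top(D_k-I)p_{k+1}=O^*(\varepsilon),\\
\|D_{k,k+1}\|&\le M\varepsilon\|A_{k+1}h_{k+1}-A_kh_k\|=O^*\big(\varepsilon(\|A_{k,k+1}\|+1/L)\big).
\end{aligned}$$

Finally, $G_k-\Gamma_k$ is the sample average of

$$(D_k-I)p_{k+1}h_k^\top+(p_{k+1}-\bar p_{k+1})h_k^\top+\bar p_{k+1}(h_k-\bar h_k)^\top.$$

Each term is $O^*(\varepsilon)$. By the discrete product rule, its increment is $O^*(\varepsilon(\|A_{k,k+1}\|+1/L))$. We take $C_1$ larger than all the exponents that occurred. □

**Lemma 3.2.2** (One step)**.** *Let $P\ge2$ and $\Pi(A)\le P$.*

*(i) If $\|X\|_2\le1/P$, then $\|\Phi_{j\to k}(A+X)-\Phi_{j\to k}(A)\|\le2P^2\|X\|_2$ for all $j\le k$.*

*(ii) There is $C_2=C_2(d,M)\ge1$ such that, if $\|G-\Gamma\|_2\le\delta\le1$ and $0<\theta\le P^{-C_2}$, then $\Pi(A-\theta G)\le3P$ and*

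$$E(\Phi(A-\theta G))\le E(\Phi(A))-\tfrac14\theta\|G\|_2^2+\theta\delta^2.$$

*Proof.* Expand $\Phi_{j\to k}(A+X)$ in powers of $X$. The part of degree $n\ge1$ has norm at most $P^{n+1}\|X\|_2^n/n!$. Summing over $n\ge1$ gives (i). The sum over $n\ge2$ is at most $P^3\|X\|_2^2$. Assumption 3.1.1 (iv) then gives, for $\|X\|_2\le1/P$,

$$E(\Phi(A+X))=E(\Phi(A))+\langle\Gamma,X\rangle_2+O^*(\|X\|_2^2),$$

where $\langle\cdot,\cdot\rangle_2$ is the inner product of $\|\cdot\|_2$.

Since $\|G\|_2=O^*(1)$, we may take $X=-\theta G$ when $C_2$ is large, and the remainder is then at most $\frac12\theta\|G\|_2^2$. The descent inequality follows from

$$\langle\Gamma,G\rangle_2\ge\|G\|_2^2-\delta\|G\|_2\ge\tfrac34\|G\|_2^2-\delta^2.$$

The bound on $\Pi(A-\theta G)$ follows from (i). □

For a sequence $X$, with $U_k=I+X_k/L$, define

$$\Delta_k=U_{k+1}^\top U_{k+1}-U_kU_k^\top,\qquad\mathcal I(X)=L\sum_{k=0}^{L-2}\|\Delta_k\|,$$

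$$\varsigma_k(X)=L\|U_k^\top U_k-I\|=\|X_k+X_k^\top+X_k^\top X_k/L\|.$$

The matrices $\Delta_k$ are conserved by the gradient flow of a linear network [1, 7]. Approximate conservation is used to bound gradient descent iterates in [16]. We need the following versions, which are uniform in $L$.

**Lemma 3.2.3** (Imbalance)**.** *Let $A$ and $X$ be two sequences, let $\Gamma=\Gamma(A)$, and let $\theta\ge0$.*

*(i) $\mathcal I(X-\theta\Gamma)\le\mathcal I(X)+4\theta\|X-A\|_2\|\Gamma\|_2+2\theta^2\|\Gamma\|_2^2$.*

*(ii) $\max_k\varsigma_k(X)\le\mathcal I(X)+2\|X\|_2+\|X\|_2^2/L$.*

*(iii) If $\|X\|_\infty<L$, then $\Pi(X)\le\max\{e^{\mathcal I(X)/2},\|\Phi(X)\|_{\rm op}\}$.*

*Proof.* In this proof, $U_k$, $\Phi_{j\to k}$ and $\mathcal I$ refer to $X$.

(i) The update changes $\Delta_k$ by

$$-\frac\theta L(Y_k+Y_k^\top)+\frac{\theta^2}{L^2}\left(\Gamma_{k+1}^\top\Gamma_{k+1}-\Gamma_k\Gamma_k^\top\right),\qquad Y_k=U_{k+1}^\top\Gamma_{k+1}-\Gamma_kU_k^\top.$$

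By (2.4), $LY_k=(X-A)_{k+1}^\top\Gamma_{k+1}-\Gamma_k(X-A)_k^\top$. Sum over $k$ and use Cauchy–Schwarz.

(ii) The matrices $U_k^\top U_k$ and $U_kU_k^\top$ have the same eigenvalues. Hence $|\varsigma_{k+1}-\varsigma_k|\le L\|\Delta_k\|$. The maximum of $\varsigma_k$ therefore exceeds its average by at most $\mathcal I$.

(iii) Fix $j\le k$ and a unit vector $v_j$. For $j\le i<L$, put $v_{i+1}=U_iv_i\neq0$ and $r_i=\|v_{i+1}\|^2/\|v_i\|^2$. We have

$$\|v_{i+2}\|^2\ge\|U_i^\top v_{i+1}\|^2-\|\Delta_i\|\|v_{i+1}\|^2,\qquad\|v_{i+1}\|^2\le\|U_i^\top v_{i+1}\|\|v_i\|.$$

Thus $r_{i+1}\ge r_i-\|\Delta_i\|$, and $r_{i'}\ge r_i-\mathcal I/L$ whenever $i'\ge i$.

If $r_i\le1+\mathcal I/L$ for all $j\le i<k$, then $\|v_k\|\le e^{\mathcal I/2}$. Otherwise $r_{i'}>1$ for all $i'\ge k$, and $\|v_k\|\le\|v_L\|$. Consequently,

$$\|\Phi_{j\to k}\|_{\rm op}\le\max\{e^{\mathcal I/2},\|\Phi_{j\to L}\|_{\rm op}\}.$$

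The sequence $(X_{L-1-k}^\top)_k$ has the same imbalance. Applied to it, this inequality gives $\|\Phi_{j\to L}\|_{\rm op}\le\max\{e^{\mathcal I/2},\|\Phi\|_{\rm op}\}$. □

**Lemma 3.2.4** (Lower bounds on the gradient)**.** *Suppose that $\varsigma_k(A)\le S$ for all $k$, where $1\le S\le L/2$. Then $\Phi$ is invertible and*

$$\rho(\Phi)\le2\|\Gamma\|_2,\qquad\max\{m(\Phi),\|\Gamma\|_\infty\}\le42\sqrt S\,\|\Gamma\|_2.$$

*Proof.* The singular values of $U_k$ lie in $[\sqrt{1-S/L},\sqrt{1+S/L}]$. So $U_k$ is invertible, with condition number at most $e^{2S/L}$. By (2.3),

$$\tfrac12\|Z_k\|\le\|\Gamma_k\|\le2\|Z_k\|,\qquad Z_{k+1}=U_k^{-\top}Z_kU_k^\top.$$

All the $Z_k$ are conjugate, so $\rho(\Phi)\le\|Z_k\|\le2\|\Gamma_k\|$ for each $k<L$. This proves the first bound.

Let $k_*$ maximize $\|Z_k\|$ over $0\le k\le L$. At least $\lfloor L/S\rfloor\ge L/(2S)$ indices $k<L$ lie within distance $L/S$ of $k_*$. For these indices, $\|Z_k\|\ge e^{-2}\|Z_{k_*}\|$. Hence

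$$\|Z_{k_*}\|\le e^2\sqrt{8S}\,\|\Gamma\|_2\le21\sqrt S\,\|\Gamma\|_2.$$

Both $m(\Phi)$ and $\|\Gamma\|_\infty$ are at most $2\|Z_{k_*}\|$. □

## 3.3 Main regularity result

We first recall the statement to be improved, in the present notation.

**Theorem 3.3.1** (Theorem 3.3.3 of [18])**.** *Let $\alpha>\beta$ and $\gamma\in(1/(2\alpha),1]$. Assume the conditions of [18] on the data, the activation and the loss, together with*

$$\|A(0)\|_\infty\le\tfrac12,\qquad\|A_{k,k+1}(0)\|\le\tfrac1{2e}L^{-1/\gamma},\qquad\eta(t)\le1,\qquad T\le Q\log L.$$

*For large $L$ and all $t\le T$, one has $\|A(t)\|_\infty\le1$ and $\|A_{k,k+1}(t)\|\le L^{-1/\gamma}$.*

To reach polynomial effective times we use one structural property of the loss. Here *definable* means definable in the real field with exponentiation (see Appendix A).

**Definition 3.3.2.** A function $f:\mathbb R^n\to[0,\infty)$ is *admissible* if $f=F\circ\pi$, where:

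- $\pi$ is a $C^1$ semialgebraic map from $\mathbb R^n$ into an open set $\Omega\subset\mathbb R^q$;
- $F:\Omega\to\mathbb R$ is $C^1$ and definable;
- $\pi$ and $(\nabla F)\circ\pi$ are bounded on every sublevel set of $f$.

**Theorem 3.3.3.** *Under Assumption 3.1.1, let the losses $\ell_i$ be admissible. There is a constant $C_*$ with the following property. Suppose that $e^{C_*\Lambda}\le L^\beta$, and that one of these conditions holds:*

*(a) $\theta_t\le e^{-C_*\Lambda}$ for all $t<T$;*

*(b) $\theta_t\le1$ and $J(W(t+1))\le J(W(t))-\frac14\eta(t)\|\nabla_WJ(W(t))\|^2$ for all $t<T$.*

*Then, for every $t\le T$ and every $k$,*

$$\sum_{s<t}\|A(s+1)-A(s)\|_2\le C_*\Lambda,\qquad\|A(t)\|_\infty\le C_*\Lambda^{3/2},\tag{3.1}$$

$$\|A_{k,k+1}(t)\|\le2\|A_{k,k+1}(0)\|+\frac{C_*\Lambda^3}L,\qquad\operatorname{Var}A(t)\le2\operatorname{Var}A(0)+C_*\Lambda^2.\tag{3.2}$$

*The constant depends only on $d$, $M$ and the function $E$. For the square loss it depends only on $d$ and $M$, and so is uniform over datasets of every size.*

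Since $e^\Lambda=e+\tau$, the horizon is a power of $L$. Condition (a) does not involve the depth. Condition (b) is the Armijo rule, which can be enforced by backtracking. When $E$ is coercive, we obtain the optimal power of $L$, and constant effective step sizes are allowed.

**Theorem 3.3.4.** *Under Assumption 3.1.1, let the losses be admissible and let $E$ have bounded sublevel sets. Suppose that some sequence $X^0$ satisfies*

$$\operatorname{Var}X^0\le M,\qquad\|A(0)-X^0\|_\infty\le ML^{-\beta}.$$

*There is $C_*=C_*(d,M,E)$ such that (3.1) and (3.2) hold whenever*

*(c) $C_*(e+\tau)\Lambda^{C_*}\le L^\beta$, and $\theta_t\le1/C_*$ for all $t<T$.*

For the square loss, $E$ has bounded sublevel sets exactly when the inputs span $\mathbb R^d$. There is no further condition on the labels.

We now check that the usual losses are admissible.

*Semialgebraic losses.* Take $\pi=f$ and $F=\mathrm{id}$. This covers the square and Huber losses.

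*The $p$-loss $\frac1p\sum_j|u_j-y_j|^p$, for real $p\ge2$.* It is definable and has compact sublevel sets, so we may take $\pi=\mathrm{id}$.

*Cross entropy.* For the class $c$, write $f(u)=\log(1+\sum_{j\ne c}e^{z_j})$ with $z_j=u_j-u_c$. Take $\pi_j=z_j/\sqrt{1+z_j^2}\in(-1,1)$. The resulting $F$ is definable, and

$$0\le(\partial_jF)\circ\pi\le e^{z_j}(1+z_j^2)^{3/2}.$$

This is bounded on $\{f\le b\}$, since $z_j\le b$ there.

The square, Huber, $p$- and cross entropy losses also satisfy Assumption 3.1.1 (iv). Admissibility is preserved by precomposition with a linear map, so a fixed output embedding is allowed. It is also preserved by positive linear combinations: concatenate the maps $\pi$, and use that the summands are nonnegative. In particular, $E$ is admissible whenever the $\ell_i$ are.

The last tool we need says that $E$ takes few values at the points where $\rho$ and $m$ are small. It is proved in Appendix A. We write $|\cdot|$ for Lebesgue measure, and count points as intervals.

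**Proposition 3.3.5.** *Let $E:\mathbb R^{d\times d}\to[0,\infty)$ be admissible and let $b>0$. For $0<\lambda\le1$ and $u>0$, set*

$$\mathcal C_\lambda(u)=\{E(\Phi):\ \Phi\in GL_d,\ E(\Phi)\le b,\ \rho(\Phi)+\lambda m(\Phi)\le u\}.$$

*There is $C=C(E,b)$ such that each $\mathcal C_\lambda(u)$ is a union of at most $C$ intervals, and*

$$\sum_{j=0}^n2^j\,|\mathcal C_\lambda(2^{-j})|\le C\left(n+\frac1\lambda\right)\qquad\text{for all }n\ge1.\tag{3.3}$$

*If $E$ is a polynomial of degree at most two, $C$ depends only on $d$ and $b$.*

*Proof of Theorems 3.3.3 and 3.3.4.* We treat (a), (b) and (c) together. The idea is that a path of length at most $R$ has $\varsigma_k=O(R)$. Lemma 3.2.4 and Proposition 3.3.5 then bound its length by $O(\Lambda+\sqrt R)$, which closes an induction with $R$ of order $\Lambda$.

**Choice of constants.** Since $\Pi(A(0))\le e^M$, there is $b=b(d,M)$ with $E(\Phi(0))\le b-2$. Let $R=K\Lambda$, with $K$ large. Constants denoted by $C$ depend only on $d,M,E$, and never on $K$.

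In cases (a) and (b), put $P_0=P=e^R$. In case (c), let $P_0\ge e^M$ be a constant independent of $K$, fixed in Step 4, and put $P=R^2$. For large $K$, in every case $\max\{P_0,R^2\}\le P$. Set $\delta=\varepsilon P^{C_1}$.

Once $K$ is fixed, we choose $C_*$ so large that the hypotheses imply

$$(e+\tau)P^4\delta\le1,\tag{3.4}$$

and also $\theta_t\le P_0^{-C_2}$ in cases (a) and (c). This is possible because $P=e^{K\Lambda}$ in (a) and (b), while $P=K^2\Lambda^2$ in (c). In particular,

$$\theta_t\le1,\qquad\tau\delta\le P^{-4},\qquad 1/L\le\varepsilon\le P^{-4}.$$

Write $g_t=\|G(t)\|_2$. We prove by induction on $n\le T$ that

$$M+\sum_{t<n}\theta_tg_t\le R,\qquad\max_{t\le n}\|A(t)\|_\infty\le R^2,\qquad\max_{t\le n}\Pi(A(t))\le P_0.\tag{3.5}$$

This holds for $n=0$. Assume it for some $n<T$. Lemma 3.2.1 then applies at every time $t\le n$.

**Step 1: dissipation.** In case (b), put $V_t=J(W(t))$. In cases (a) and (c), put

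$$V_t=E(\Phi(t))+\delta^2\sum_{s=t}^{T-1}\theta_s.$$

By the Armijo rule, or by Lemma 3.2.2 (ii) applied with $P_0$, we have for $t\le n$

$$0\le V_{t+1}\le V_t-\tfrac14\theta_tg_t^2,\qquad|V_t-E(\Phi(t))|\le\delta.\tag{3.6}$$

Thus $V_0\le b-1$, and $E(\Phi(t))\le b$ for $t\le n$. Moreover,

$$\sum_{t\le n}\theta_tg_t^2\le4b,\qquad\sum_{t\le n}\theta_t^2\|\Gamma(t)\|_2^2\le8b+2.\tag{3.7}$$

**Step 2: the symmetric part of the weights.** Let $B(t)=-\sum_{s<t}\theta_s\Gamma(s)$. Lemma 3.2.1 gives

$$\|A(t)-A(0)-B(t)\|_\infty\le\tau\delta\le P^{-4}\qquad(t\le n+1).\tag{3.8}$$

For $t\le n$, it follows that $\|A(t)-B(t)\|_\infty\le M+1$ and $\|B(t)\|_\infty\le2P$. We also have

$$\|B(t)\|_2\le\sum_{s<t}\theta_s\|\Gamma(s)\|_2\le R-M+\tau\delta\le R.$$

Since $\mathcal I(0)=0$, Lemma 3.2.3 (i) and (3.7) give $\mathcal I(B(t))\le CR$. Part (ii) of that lemma gives $\varsigma_k(B(t))\le CR$. Both $\|A(t)\|_\infty^2/L$ and $\|B(t)\|_\infty^2/L$ are at most one, so

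$$\varsigma_k(A(t))\le\varsigma_k(B(t))+2(M+1)+2\le CR=:S.$$

For large $K$ we have $1\le S\le R^8/2\le L/2$. Put $\lambda=1/(42\sqrt S)$. By Lemma 3.2.4, for every $t\le n$ the matrix $\Phi(t)$ is invertible and

$$\rho(\Phi(t))+\lambda m(\Phi(t))\le3(g_t+\delta),\qquad\|\Gamma(t)\|_\infty\le C\sqrt R\,\|\Gamma(t)\|_2.\tag{3.9}$$

**Step 3: length of the path.** Let $j_*=\lceil\log_2(e+\tau)\rceil$ and $\kappa=2^{-j_*}$. Then $\delta\le\kappa$ by (3.4). We split $\sum_{t\le n}\theta_tg_t$ according to the size of $g_t$.

The times with $g_t\le\kappa$ contribute at most $\tau\kappa\le1$. The times with $g_t>1/8$ contribute at most $32b$, by (3.7). Every other time belongs to one of the classes

$$\mathcal T_j=\{t\le n:\ 2^{-j-1}<g_t\le2^{-j}\},\qquad3\le j<j_*.$$

For $t\in\mathcal T_j$, (3.9) gives $E(\Phi(t))\in\mathcal C_\lambda(2^{3-j})$. By (3.6), the values $V_t$ with $t\in\mathcal T_j$ are covered by at most $C$ intervals, of total length at most $|\mathcal C_\lambda(2^{3-j})|+C\kappa$.

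Fix one such interval $I$, and let $t_1<\dots<t_r$ be the times of $\mathcal T_j$ with $V_t\in I$. Since $V$ is nonincreasing,

$$\sum_{i<r}\theta_{t_i}g_{t_i}\le2^{j+3}\sum_{i<r}(V_{t_i}-V_{t_i+1})\le2^{j+3}(V_{t_1}-V_{t_r})\le2^{j+3}|I|.$$

The last time $t_r$ contributes at most $2^{-j}$. Summing over intervals and classes, and using (3.3), we obtain

$$\sum_{t\le n}\theta_tg_t\le C+\sum_{3\le j<j_*}\left(2^{j+3}\big(|\mathcal C_\lambda(2^{3-j})|+C\kappa\big)+C2^{-j}\right)\le C\big(\Lambda+\sqrt R\big).$$

Since $\Lambda\ge1$, the right side is at most $C(1+\sqrt K)\Lambda$. This is at most $R-M$ for large $K$, which proves the first part of (3.5) for $n+1$.

**Step 4: size of the weights and of the products.** Step 3 and (3.9) give

$$\sum_{t\le n}\theta_t\|\Gamma(t)\|_2\le R,\qquad\sum_{t\le n}\theta_t\|\Gamma(t)\|_\infty\le CR^{3/2}.\tag{3.10}$$

Using also (3.8), we find for $t\le n+1$ that

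$$\|A(t)\|_2\le R,\qquad\|A(t)\|_\infty\le CR^{3/2}.\tag{3.11}$$

For large $K$, this proves the second part of (3.5). Since $\Pi(A)\le\exp\|A\|_2$, it also proves the third part in cases (a) and (b).

In case (c), put $X(t)=X^0+B(t)$. By (3.8),

$$\|X(t)-A(t)\|_\infty\le(M+1)P^{-4}\qquad(t\le n+1).$$

Expanding $\Delta_k$ gives $\mathcal I(X^0)\le2\operatorname{Var}X^0+2\|X^0\|_2^2\le2M+8M^2$. By Lemma 3.2.3 (i), (3.7) and (3.10),

$$\mathcal I(X(n+1))\le\mathcal I_0:=2M+8M^2+4(M+1)+2(8b+2).$$

Lemma 3.2.2 (ii) gives the preliminary bound $\Pi(A(n+1))\le3P$. By part (i) of that lemma, corresponding partial products of $A(n+1)$ and $X(n+1)$ differ by at most $18(M+1)P^{-2}\le1$, for large $K$.

Also $E(\Phi(n+1))\le V_{n+1}\le b$ and $\|X(n+1)\|_\infty\le2P<L$. Lemma 3.2.3 (iii) now yields

$$\Pi(A(n+1))\le2+e^{\mathcal I_0/2}+\sup_{E(\Psi)\le b}\|\Psi\|_{\rm op}.$$

The right side depends only on $d,M,E$. We define $P_0$ as the maximum of this number and $e^M$. This completes the induction, and proves (3.1).

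**Step 5: increments between layers.** Let $\omega_k=\sum_{t<T}\theta_t\|\Gamma_{k,k+1}(t)\|$. By (2.4),

$$\|\Gamma_{k,k+1}\|\le\tfrac1L\big(\|A_k\|\|\Gamma_k\|+\|A_{k+1}\|\|\Gamma_{k+1}\|\big).$$

So (3.10) and (3.11) give $\omega_k\le CR^3/L$. With Cauchy–Schwarz, they also give $\sum_k\omega_k\le2R^2$.

Put $a_k=\max_{t\le T}\|A_{k,k+1}(t)\|$. By (2.2) and Lemma 3.2.1,

$$a_k\le\|A_{k,k+1}(0)\|+\omega_k+\tau\delta\,(a_k+1/L).$$

Since $\tau\delta\le1/2$, we get $a_k\le2\|A_{k,k+1}(0)\|+2\omega_k+1/L$. This proves (3.2).

In cases (a) and (b), the constants depend on $E$ only through Proposition 3.3.5. The last assertion of that proposition gives the uniformity for the square loss. □

*Remark 3.3.6.* Admissibility is used only in Step 3. Without it, (3.7) and Cauchy–Schwarz give $\sum_{t\le n}\theta_tg_t\le2\sqrt{b\tau}$. Since $e+\tau\le e^{1+\sqrt\tau}$, the same proof establishes Theorem 3.3.3 with $\Lambda=1+\sqrt\tau$, under Assumption 3.1.1 alone. For such losses the horizon is $\tau\le c(\log L)^2$.

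## 3.4 Regularity in the original scaling

In the two corollaries below, the losses are admissible and $L$ is large. The constants $c,C>0$ do not depend on $L$. The first corollary concerns the learning rates of Theorem 3.3.1.

**Corollary 3.4.1.** *Let $\alpha>\beta>0$, $\eta(t)\le1$ and $\|W_{k,k+1}(0)\|\le ML^{-1-\beta}$. If $T\le L^{\alpha-\beta+c}$, then for all $t\le T$,*

$$\|W_k(t)\|\le C(\log L)^{3/2}L^{-\beta},\qquad\|W_{k,k+1}(t)\|\le C(\log L)^3L^{-1-\beta},$$

$$\operatorname{Var}\big(L^\beta W(t)\big)\le C(\log L)^2.$$

*If $T=O(L^{\alpha-\beta})$, the logarithmic factors can be dropped. If $E$ has bounded sublevel sets, the displayed bounds hold for $T\le L^\alpha/(\log L)^C$.*

*Proof.* We have $\theta_t\le L^{\beta-\alpha}$ and $\tau\le TL^{\beta-\alpha}$. With $c=\min\{\beta,\alpha-\beta\}/(2C_*)$, Theorem 3.3.3 (a) applies and $\Lambda\le\log L$. If $T=O(L^{\alpha-\beta})$, then $\Lambda=O(1)$. For the last assertion, apply Theorem 3.3.4 with $X^0=A(0)$ and $C\ge C_*+1$. □

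The second corollary concerns the scaling and initialization of [4], with no separation of the inputs and no smallness of the loss.

**Corollary 3.4.2.** *Let $\alpha=\beta=1/2$ and $\|W_k(0)\|\le M/L$. Then*

$$\|W_k(t)\|\le C(\log L)^{3/2}L^{-1/2},\qquad\|W_{k,k+1}(t)\|\le5M/L\qquad(t\le T)$$

*in each of the following situations:*

- *the learning rates satisfy (a) or (b), and $\sum_t\eta(t)\le L^c$;*
- *$E$ has bounded sublevel sets, $\eta(t)\le1/C$, and $\sum_t\eta(t)\le\sqrt L/(\log L)^C$.*

*Proof.* Here $\theta_t=\eta(t)$. Apply Theorem 3.3.3, or Theorem 3.3.4 with $X^0=0$. By (3.2), the increments are at most $4M/L+C_*(\log L)^3L^{-3/2}$. □

# Chapter 4. Lower bounds

Both examples in this chapter use the square loss $\frac12\|u-y\|^2$, spanning inputs, and labels of norm at most one. Their initializations satisfy the bounds of Theorem 3.3.1 with $\gamma=1$. They therefore belong to the class of Theorem 3.3.4.

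## 4.1 Logarithmic growth

**Proposition 4.1.1.** *Let $d=2$ and $\sigma(z)=z$. There are a dataset and an initialization that is constant in depth such that, whenever $\theta_t\le1$ and $\tau\le L$,*

$$\min_k\|A_k(T)\|\ge\tfrac14\log(1+2\tau)-\tfrac12,\qquad\operatorname{Var}A(T)\ge\tfrac1{24}\log(1+2\tau).$$

*Proof.* Let $O$ be the rotation by the angle $1/(4L)$, so that $O^L$ does not depend on $L$. Take the samples $(e_1,0)$ and $(e_2,O^Le_2)$. Set $A_k(0)=L(O-I)$, which has norm less than $1/2$.

If $U_k=O^{k+1}\operatorname{diag}(u,1)O^{-k}$ for all $k$, then

$$\Phi=O^L\operatorname{diag}(u^L,1),\qquad G_k=\Gamma_k=\tfrac12u^{2L-1}O^{k+1}e_1e_1^\top O^{-k}.$$

This form holds initially with $u=1$. It is preserved by gradient descent, and $u$ stays in $(0,1]$. Writing $u=1-a_t/L$, we obtain

$$A_k(t)=A_k(0)-a_tO^{k+1}e_1e_1^\top O^{-k},\qquad a_{t+1}=a_t+\tfrac12\theta_t(1-a_t/L)^{2L-1},\qquad a_0=0.$$

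While $a_t\le L/2$, we have $(1-a_t/L)^{2L-1}\ge e^{-4a_t}$, and hence $e^{4a_{t+1}}\ge e^{4a_t}+2\theta_t$. Since $a_t$ increases and $\tau\le L$, it follows that $a_T\ge\frac14\log(1+2\tau)$. This gives the first bound. The second follows from

$$\operatorname{Var}A(T)=\sqrt2\,(L-1)\sin\!\big(\tfrac1{4L}\big)\,a_T\ge a_T/6.\qquad\square$$

Thus the length bound in (3.1) has the optimal order. The constant bounds of Theorem 3.3.1 cannot extend to any horizon with $\tau\to\infty$. We do not know whether the exponents $3/2$, $2$ and $3$ in the other bounds are optimal.

## 4.2 Loss of regularity after the horizon

**Proposition 4.2.1.** *Let $0<\beta<1$ and $d=1$, and let $\sigma(z)=z+z^2/2$ near the origin. Take the two samples $x=\pm\frac14$, $y=x+\frac34$, and set $A_k(0)=k/(6L)$. If $L$ is large, $\theta_t\le1$ and $\tau\ge240L^\beta\log L$, then at some time $t\le T$,*

$$\|A(t)\|_\infty>L^{\beta/3},\qquad\operatorname{Var}A(t)\ge L^{\beta/3}-\tfrac12.$$

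*Proof.* Put $s_k=L^{-1}\sum_{j<k}A_j$. Call $A$ *good* if it is nondecreasing in $k$, $|s_L|\le1/2$ and $\|A\|_\infty\le L^{\beta/3}$. The initialization is good. We examine one step $A^+=A-\theta G$ from a good $A$. All $o(1)$ terms below are uniform in $A$ and $k$ as $L\to\infty$.

The sequence $s_k$ is convex with $s_0=0$, so $s_k\le1/2$. As long as $|h_k|\le1$, (2.1) gives

$$D_k=1+\varepsilon A_kh_k,\qquad h_{k,k+1}=\frac{A_kh_k}{2L}(1+D_k),\qquad\log\frac{h_{k+1}}{h_k}=\frac{A_k}L+O(L^{-1-\beta/3}).$$

By induction, $h_k=xe^{s_k}(1+o(1))$ and $|h_k|<1$ for all $k$. In the same way,

$$p_k=p_Le^{s_L-s_k}(1+o(1)),\qquad p_L=x(e^{s_L}-1)-\tfrac34+o(1)\in[-1,-\tfrac12].$$

Averaging over the two samples gives $G_k=\frac1{16}e^{s_L}(e^{s_L}-1)+o(1)$. This has modulus at most $1/8$, and it has the sign of $s_L$ when $|s_L|\ge1/4$. Hence $|s_L^+|\le1/2$.

Write $\operatorname{avg}$ for the average over the two samples. By (2.1) and (2.2),

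$$G_{k,k+1}=\operatorname{avg}\Big[p_{k+2}\Big(D_{k+1}h_{k+1}-D_kh_k-\tfrac1LD_kD_{k+1}A_{k+1}h_k\Big)\Big].$$

Substituting the formulas for $D_k$ and $h_{k,k+1}$ gives the exact identity

$$A^+_{k,k+1}=(1+\theta\mu_k)A_{k,k+1}+\theta f_k,$$

where

$$\mu_k=\operatorname{avg}\Big[|p_{k+2}|\,h_k\Big(\varepsilon h_{k+1}-\frac{D_kD_{k+1}}L\Big)\Big],\qquad f_k=\operatorname{avg}\Big[|p_{k+2}|\,\frac{\varepsilon A_k^2h_k^2}{2L}(1+D_k-D_{k+1})\Big].$$

Since $|p_{k+2}h_k|\le1$ and $D_k=1+o(1)$, we have $\mu_k=o(1)$ and $f_k\ge0$. So $A^+$ is nondecreasing. At the first layer, since $1/L=o(\varepsilon)$,

$$\mu_0\ge\Big(\frac{e^{-1/2}}{32}+o(1)\Big)\varepsilon\ge\frac\varepsilon{60}.$$

If all iterates up to time $T$ were good, we would obtain

$$A_{0,1}(T)\ge\frac{e^{\varepsilon\tau/120}}{6L}\ge\frac L6>2L^{\beta/3},$$

which is a contradiction. The first iterate that is not good can violate only the bound on $\|A\|_\infty$. Its mean $s_L$ still has modulus at most $1/2$, which gives the bound on the variation. □

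For $\alpha>\beta>0$ and $\eta=1$, regularity in this class therefore always lasts for $L^\alpha/(\log L)^C$ steps, and it can be lost within $\lceil240L^\alpha\log L\rceil$ steps.

# Appendix A. Near-critical values

## I Definable sets

The real field with exponentiation is o-minimal [19]. Its definable sets include the semialgebraic sets and the graphs of $\exp$ and $\log$. We use three standard facts [6, Chapters 1, 3, 6 and 7]. Each also holds with "semialgebraic" in place of "definable".

1. *Closure.* A set described by a first-order formula in definable sets is definable.
2. *Choice.* From a definable family of nonempty sets, one can choose a point in each set, definably in the parameter.
3. *Uniform monotonicity.* For a definable family of real functions $f_\xi$ on subsets of $\mathbb R$, there is $C$ with the following property. The domain of each $f_\xi$ splits into at most $C$ points and open intervals, and $f_\xi$ is $C^1$ and monotone on each of these intervals.

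The third fact implies, with $C$ independent of $\xi$, that

$$\int|f_\xi'|\le C\,|\operatorname{image}f_\xi|.\tag{A.1}$$

## II Singular values

The first lemma will let us confine the logarithms of singular values to a set of small measure, even though no bound on the matrices is available.

**Lemma II.1.** *Let $\mathcal Z_\xi\subset\{x\in\mathbb R^n:\|x\|\le r\}\times(0,\infty)^d$ be a semialgebraic family. There is $C$ such that the following holds for every $\xi$ and every $0<\kappa\le1/2$. There is a union $I$ of at most $C$ compact intervals, with $|I|\le C\log(1/\kappa)$, such that each $(x,s)\in\mathcal Z_\xi$ admits $(\tilde x,\tilde s)\in\mathcal Z_\xi$ with*

$$\|\tilde x-x\|\le2\kappa,\qquad\log\tilde s_j\in I\quad(1\le j\le d).$$

*Proof.* We may assume that $\mathcal Z_\xi$ is nonempty. For each $y$ for which it is possible, choose $(X(y),S(y))\in\mathcal Z_\xi$ with $\|X(y)-y\|\le\kappa$. We make this choice semialgebraically in $(\xi,\kappa,y)$.

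Fix $\xi$ and $\kappa$. The graph of $S_j$ is described by sign conditions on polynomials whose number and degrees are bounded independently of $\xi,\kappa$. This graph has empty interior. So at each of its points, one of the polynomials that are not identically zero must vanish. Their product is a nonzero polynomial of bounded degree $D$, and it gives a relation

$$\sum_{i=0}^Da_{ji}(y)S_j(y)^i=0.\tag{A.2}$$

For a polynomial $a$, let $[a]$ be its maximum modulus on the ball of radius $r+1$ about the origin. Let $Q$ be the product of $a_{ji}/[a_{ji}]$ over all nonzero coefficients $a_{ji}$. The number of factors and their degrees are bounded, and a product of nonzero polynomials is nonzero. By compactness, $[Q]\ge1/C$.

Let $(x,s)\in\mathcal Z_\xi$. Equivalence of norms on polynomials of bounded degree, applied to $Q(x+\kappa\,\cdot)$, gives

$$[Q]\le C\kappa^{-\deg Q}\max_{\|y-x\|\le\kappa}|Q(y)|.$$

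Hence there is $y$ with $\|y-x\|\le\kappa$ and $|Q(y)|\ge\kappa^C$. The choice $(X(y),S(y))$ is defined at this point. Every factor of $Q(y)$ has modulus at most one, so

$$\kappa^C[a_{ji}]\le|a_{ji}(y)|\le[a_{ji}]\qquad\text{for all }i,j.$$

Thus (A.2) has a nonzero term, and therefore at least two. The two terms of largest modulus, with indices $i\ne i'$, differ in modulus by a factor of at most $D$. Consequently,

$$\left|\log S_j(y)-\frac1{i-i'}\log\frac{[a_{ji'}]}{[a_{ji}]}\right|\le C\log(1/\kappa).$$

The centres of these intervals are boundedly many, and the list of possible centres does not depend on $(x,s)$. Let $I$ be the union of the intervals, and take $(\tilde x,\tilde s)=(X(y),S(y))$. □

The second lemma splits the derivative along a curve into two parts. Changes of scale are paid for by $\rho$ alone. The larger quantity $m$ multiplies only derivatives of bounded functions.

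**Lemma II.2.** *Let $\Phi=O_1\Sigma O_2^\top$ be a curve with $C^1$ factors, where $O_1,O_2$ are orthogonal and $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$. Put $q_j=s_{j+1}/s_j$. For every matrix $H$,*

$$|\langle H,\Phi'\rangle|\le2d\,\rho(\Phi,H)\sum_{j=1}^d|(\log s_j)'|+m(\Phi,H)\Big(\|O_1'\|+\|O_2'\|+2d^2\sum_{j<d}|(q_j^{1/d})'|\Big).$$

*Proof.* Write $\rho,m$ for $\rho(\Phi,H),m(\Phi,H)$. Let $\widehat H=O_1^\top HO_2$ and $Y=\widehat H\Sigma=O_1^\top H\Phi^\top O_1$. Then $Y$ has spectral radius $\rho$, and $\|Y\|+\|\Sigma\widehat H\|=m$. Differentiation gives

$$\langle H,\Phi'\rangle=\langle H\Phi^\top,O_1'O_1^\top\rangle+\langle\Phi^\top H,O_2O_2'^\top\rangle+\sum_jY_{jj}(\log s_j)'.$$

The first two terms are bounded by $m(\|O_1'\|+\|O_2'\|)$. With $t_j=\sum_{i\le j}Y_{ii}$, summation by parts turns the last term into

$$t_d(\log s_d)'-\sum_{j<d}t_j(\log q_j)'.\tag{A.3}$$

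Clearly $|t_d|\le d\rho$.

Fix $j<d$. Since $Y_{il}=(s_l/s_i)(\Sigma\widehat H)_{il}$, the block of $Y$ with $i\le j<l$ has norm at most $q_jm$. Let $Y^0$ be obtained from $Y$ by setting this block to zero. It is block triangular, so $t_j$ is a sum of $j$ of its eigenvalues.

Let $\zeta$ be an eigenvalue of $Y^0$, so that $|\zeta|\le m$. The smallest singular value of $\zeta I-Y$ is at most $q_jm$, and the others are at most $2m$. Hence

$$\operatorname{dist}(\zeta,\operatorname{spec}Y)^d\le|\det(\zeta I-Y)|\le q_j(2m)^d.$$

It follows that $|t_j|\le d\rho+2dm\,q_j^{1/d}$. Insert this in (A.3), and use $q_j^{1/d}|(\log q_j)'|=d\,|(q_j^{1/d})'|$. □

## III Proof of Proposition 3.3.5

The sets $\mathcal C_\lambda(u)$ form a definable family. So they consist of a bounded number of intervals, and it remains to prove (3.3).

**A curve of nearly minimal gradient.** Let $\kappa=2^{-n}$ and $\mathcal C=\mathcal C_\lambda(1)$. For $v\in\mathcal C$, set

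$$u(v)=\kappa+\inf\{\rho(\Phi)+\lambda m(\Phi):\ \Phi\in GL_d,\ E(\Phi)=v\}\in[\kappa,2].$$

If $v\in\mathcal C_\lambda(2^{-j})$ with $0\le j\le n$, then $2^j\le2/u(v)$. Summing the geometric series gives

$$\sum_{j=0}^n2^j|\mathcal C_\lambda(2^{-j})|\le4\int_{\mathcal C}\frac{dv}{u(v)}.\tag{A.4}$$

Choose definably $\Phi(v)\in GL_d$ with $E(\Phi(v))=v$ and $\rho(\Phi(v))+\lambda m(\Phi(v))\le u(v)$. Write $E=F\circ\pi$, and put

$$z(v)=\pi(\Phi(v)),\qquad w(v)=\nabla F(z(v)).$$

By admissibility, $\|(z,w,u)\|\le r$ for some $r=r(E,b)$. Since $F(z(v))=v$, we have $\langle w,z'\rangle=1$ outside a finite set.

**A nearby curve with few scales.** For $\Psi\in GL_d$ and $\omega\in\mathbb R^q$, let $H(\Psi,\omega)=D\pi(\Psi)^*\omega$, where the star denotes the adjoint. Let $s(\Psi)$ be the vector of ordered singular values. Define $\mathcal Z_\lambda$ as the set of pairs $\big((\pi(\Psi),\omega,\nu),s(\Psi)\big)$ such that

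$$\|(\pi(\Psi),\omega,\nu)\|\le r,\qquad\rho\big(\Psi,H(\Psi,\omega)\big)+\lambda m\big(\Psi,H(\Psi,\omega)\big)\le\nu.$$

This family is semialgebraic, because $F$ does not occur in its definition. It contains $\big((z(v),w(v),u(v)),s(\Phi(v))\big)$ for every $v\in\mathcal C$.

Lemma II.1 provides a set $I$ with $|I|\le Cn$. It also provides, for each $v\in\mathcal C$, a matrix $\widetilde\Phi(v)\in GL_d$ and a vector $\tilde w(v)$ with the following properties. Writing $\tilde z=\pi(\widetilde\Phi)$ and $\widetilde H=H(\widetilde\Phi,\tilde w)$,

$$\|\tilde z-z\|\le2\kappa,\qquad\|\tilde w-w\|\le2\kappa,\qquad\|\tilde w\|\le r,\qquad\log s_j(\widetilde\Phi)\in I,$$

$$\rho(\widetilde\Phi,\widetilde H)+\lambda m(\widetilde\Phi,\widetilde H)\le u+2\kappa\le3u.$$

We choose $\Phi$, $\widetilde\Phi$, $\tilde w$ and a singular value decomposition of $\widetilde\Phi$ definably in $v$ and in the parameters. These parameters are $\lambda$, $\kappa$ and the boundedly many endpoints of $I$. Hence (A.1) applies to all the functions below, with one constant.

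**Integration.** Apply Lemma II.2 to $\widetilde\Phi$ and $\widetilde H$, noting that $\langle\tilde w,\tilde z'\rangle=\langle\widetilde H,\widetilde\Phi'\rangle$. The functions $\log s_j$ take values in $I$. The entries of $O_1,O_2$ and the functions $q_j^{1/d}$ take values in $[-1,1]$. So (A.1) gives

$$\int_{\mathcal C}\frac{|\langle\tilde w,\tilde z'\rangle|}u\le C\Big(|I|+\frac1\lambda\Big)\le C\Big(n+\frac1\lambda\Big).$$

Applied to the coordinates of $z$ and of $z-\tilde z$, (A.1) also gives

$$\int_{\mathcal C}\|z'\|\le C,\qquad\int_{\mathcal C}\|z'-\tilde z'\|\le C\kappa.$$

Outside a finite set,

$$1=\langle w,z'\rangle\le|\langle\tilde w,\tilde z'\rangle|+2\kappa\|z'\|+r\|z'-\tilde z'\|.$$

Divide by $u\ge\kappa$ and integrate. This gives $\int_{\mathcal C}dv/u\le C(n+1/\lambda)$, and (3.3) follows from (A.4).

If $E$ is a polynomial of degree at most two, take $\pi=E$, $F=\mathrm{id}$ and $r=b+3$. Treat the coefficients of $E$ as additional parameters in all the families above. The constants then depend only on $d$ and $b$. □
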